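# When Asynchronous Distributed Model Predictive Control Needs No Stability Constraint: An Exact Plant-Independent Test for Linear Agents with Scalar Coupling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when self-triggered distributed model predictive control with an egoistic and an altruistic quadratic cost stays stable after its stability constraint is removed. The agents are dynamically decoupled, the graph is strongly connected, costs are summed over a common horizon, and all state weights are multiples of one positive definite matrix. First, a linear matrix inequality is built from the coupling weights, the horizon and the decrease margin of the terminal cost. It is feasible if and only if the scheme stabilizes all linear agents with convex constraints and that margin, under all triggering schedules. A second inequality settles the same question for undisturbed nonlinear agents, up to a boundary case. Then, the first inequality is shown to hold at every horizon exactly when the weights satisfy detailed balance and the margin is at least one plus the largest Laplacian eigenvalue. In every other case, all sufficiently long horizons make some open-loop stable linear agents diverge. Finally, the admissible horizons are found in closed form for circulant networks.

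## 1 Introduction

In non-iterative distributed model predictive control (DMPC), each agent optimizes its own trajectory against the trajectories last announced by its neighbors. Chen and Li [1] study a self-triggered scheme of this kind. Its objective adds an *egoistic* cost, which regulates the agent, to an *altruistic* cost, which penalizes disagreement. Minimizing the sum need not lower the egoistic part, so they impose an upper bound on that part as an extra constraint, in the spirit of [2]. This constraint is what their stability proof rests on, but it also limits how far an agent may cooperate. It is natural to ask for which weights, graphs and horizons it can be deleted.

Earlier work on cost-coupled agents gives sufficient conditions for stability. The authors in [3] use a compatibility constraint and fast updates, and those in [4] bound the prediction mismatch. The authors in [5] impose small-gain conditions that depend on the dynamics, and those in [6] let the agents optimize in sequence. A modal analysis for a particular path-coordination model is given in [7].

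The closest results are weight rules that do not involve the plant. The authors in [8, 9] penalize deviation from an agent's own announced trajectory, as in [10], and prove stability when this penalty dominates the neighbors' weights. Their argument uses unsquared norms, synchronous updates and terminal equalities. The authors in [9] report knowing no proof for the quadratic version of their platoon scheme on general graphs. For receding horizon games, where an equilibrium is computed at every step, plant-dependent certificates appear in [11], and the authors in [12] show that long horizons need not stabilize.

To our knowledge, no necessary and sufficient plant-independent condition is available for the non-iterative scheme with quadratic costs. We give one for agents that share a known set point, under Assumptions 1 and 2 below. There are three contributions.

i) One linear matrix inequality (LMI) decides whether the constraint can be removed for all linear agents with convex constraints. If it is feasible, the closed loop is exponentially stable under every schedule. If not, some open-loop stable agents diverge even under synchronous updates.

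ii) A second LMI does the same for undisturbed nonlinear agents, except on its boundary. For the cost used in [1] and any horizon $N\ge3$, arbitrarily weak altruism can cause a deadlock.

iii) The networks that admit every horizon are characterized, and the admissible horizons of circulant networks are computed. For linear agents with a terminal equality, we obtain a local tuning rule that is valid on every graph and asymptotically sharp.

*Notations:* $[a,b]$ is an integer interval when used for indices, and $\|x\|_P^2=x^TPx$. For a matrix with real spectrum, $\overline\lambda(\cdot)$ is its largest eigenvalue. Arguments of complex numbers lie in $(-\pi,\pi]$. The letter $c$ denotes positive constants that may change from line to line.

## 2 Preliminaries and Problem Statements

### 2.1 System Definition

Agent $i\in[1,M]$, $M\ge2$, has the model

$$x_i(k+1)=f_i(x_i(k),u_i(k)),\qquad x_i\in\mathcal X_i\subseteq\mathbb R^n,\quad u_i\in\mathcal U_i, \tag{1}$$

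with $f_i(0,0)=0$. We take the state weights $Q_i>0$ and $Q_{ij}\ge0$ of [1] to be multiples of one positive definite matrix. After a change of coordinates and a scaling of each objective, $Q_i=I$ and $Q_{ij}=w_{ij}I$.

**Assumption 1.** The matrix $W=(w_{ij})$ is nonnegative and its graph is strongly connected.

Put $d_i=\sum_jw_{ij}$, $D=\operatorname{diag}(d_i)$ and $L=D-W$. In [1], $w_{ii}=0$. A positive $w_{ii}$ is a quadratic version of the self-deviation penalty in [8–10].

**Assumption 2.** There are $R_i>0$, $P_i>0$, $K_i$ and a set $\mathcal X_i^f\subseteq\mathcal X_i$ containing $0$ such that every $x\in\mathcal X_i^f$ satisfies $K_ix\in\mathcal U_i$, $f_i(x,K_ix)\in\mathcal X_i^f$ and

$$\|f_i(x,K_ix)\|_{P_i}^2-\|x\|_{P_i}^2\le-\beta\|x\|^2-\|K_ix\|_{R_i}^2 . \tag{2}$$

We call $\beta$, with $1\le\beta\le\infty$, the *terminal margin*. The usual condition, used in [1], is $\beta=1$. The value $\beta=\infty$ stands for the terminal equality $\mathcal X_i^f=\{0\}$, with $\infty\cdot0=0$.

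The agents are *convex* if each $f_i$ is linear and $\mathcal X_i,\mathcal U_i,\mathcal X_i^f$ are closed and convex. They are *unconstrained* if there is no constraint other than the terminal equality when $\beta=\infty$.

### 2.2 Problem Formulation

Fix a horizon $N\ge2$. A *plan* of agent $i$ is a sequence

$$z_i=(x_{i,0},\dots,x_{i,N},u_{i,0},\dots,u_{i,N-1})$$

that obeys (1) and has $x_{i,N}\in\mathcal X_i^f$. Its *shift* $\hat z_i$ drops $(x_{i,0},u_{i,0})$ and appends the input $K_ix_{i,N}$ and the resulting state. In particular, $\hat x_{i,l}=x_{i,l+1}$ for $l<N$. Omitting the index $i$ denotes the stack over all agents.

The state of the closed loop is the vector $z(k)$ of stored plans, and $z(0)$ is any vector of plans. The problem is to find the triples $(W,N,\beta)$ for which the algorithm below stabilizes all agents satisfying Assumption 2, in every dimension.

## 3 Self-triggered DMPC Algorithm

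### 3.1 DMPC Optimization Problem

At time $k$, let $\hat z_j$ be the shift of $z_j(k-1)$. Agent $i$ has the objective $J_i=J_i^s+J_i^c$ of [1], where

$$J_i^s=\sum_{l=0}^{N-1}\big(\|x_{i,l}\|^2+\|u_{i,l}\|_{R_i}^2\big)+\|x_{i,N}\|_{P_i}^2,\qquad J_i^c=\sum_{l=0}^{N-1}\sum_jw_{ij}\|x_{i,l}-\hat x_{j,l}\|^2 . \tag{3}$$

No bound on $J_i^s$ is imposed.

### 3.2 Asynchronous Updates

**Algorithm 1.** At each $k\ge1$, every agent performs the following steps.

1. Select a set $\mathcal C_i(k)$ of plans starting at $x_i(k)$, with $\hat z_i\in\mathcal C_i(k)$. For convex agents this set is closed and convex.
2. For convex agents, let $z_i(k)$ minimize $J_i$ over $\mathcal C_i(k)$. For general agents, take any element of $\mathcal C_i(k)$ with $J_i(z_i(k))\le J_i(\hat z_i)$.
3. Apply the first input, and transmit $z_i(k)$ if it differs from $\hat z_i$.

An agent that is not triggered takes $\mathcal C_i(k)=\{\hat z_i\}$, so every triggering rule is included. In the *synchronous scheme*, every agent minimizes globally, at every step, over all plans starting at its state.

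**Remark 1.** Requiring $x_{i,l}\in\mathcal X_i^f$ and $u_{i,l}=K_ix_{i,l}$ for $l\ge N'$ shortens the optimized part of a plan. Step 1 permits this if the end time $k+N'$ never moves backward. For $\beta=\infty$, it is the same as using the horizon $N'$, so horizon shrinkage as in [1] is covered. For finite $\beta$, we keep the sums in (3) at length $N$, whereas [1] truncates them.

To accommodate disturbances on convex agents, we also allow the *$\delta$-perturbed algorithm*. There, $\hat z_i\in\mathcal C_i(k)$ is relaxed to $\operatorname{dist}(\hat z_i,\mathcal C_i(k))\le\delta$, and the plans in $\mathcal C_i(k)$ need only share one initial state. This describes restarting from a measured state when a nearby candidate is feasible, which is the purpose of the constraint tightening in [1].

### 3.3 Weight Criterion

Instead of following a plan along its horizon, we fix one future instant and follow the successive forecasts of the state at that instant. A *history* is a sequence $y=(y_1,\dots,y_N)$ with $y_l=(y_{1,l},\dots,y_{M,l})\in(\mathbb R^n)^M$. Here $y_l$ represents the forecast made $l$ steps in advance. If $\beta=\infty$, we require $y_N=0$. All other vectors $y_{i,l}$ are called *free*.

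Let $\kappa=1$ for convex agents and $\kappa=0$ for general agents. With $\ell_i(a,v)=\|a\|^2+\sum_jw_{ij}\|a-v_j\|^2$, define, for $a,v\in(\mathbb R^n)^M$,

$$\begin{aligned}s_i(a,v)&=\ell_i(a_i,v)-\ell_i(v_i,v)+\kappa(1+d_i)\|a_i-v_i\|^2\\&=\big\langle a_i-v_i,\;2((I+L)v)_i+(1+\kappa)(1+d_i)(a_i-v_i)\big\rangle ,\end{aligned}\tag{4}$$

and

$$F_i(y)=\beta\|y_{i,N}\|^2+\sum_{l=1}^{N-1}s_i(y_l,y_{l+1}). \tag{5}$$

**Condition $(\mathrm C_\kappa)$.** There are $p_1,\dots,p_M>0$ such that $F=\sum_ip_iF_i$ is nonnegative on all histories.

The condition holds *strictly* if $F(y)\ge\epsilon\|y_1\|^2$ for some $\epsilon>0$. Since $F$ is a sum over the $n$ coordinates, it suffices to test $n=1$. Thus $(\mathrm C_\kappa)$ is an LMI in $p$ of order at most $MN$, and it depends only on $(W,N,\beta)$.

Put $\Pi=\operatorname{diag}(p_i)$, $G=\Pi(I+L)$ and $E=\Pi(\kappa(I+D)+W)$. The matrix $G+E$ is diagonal, and for $n=1$,

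$$\sum_ip_is_i(a,v)=2(a-v)^TGv+(a-v)^T(G+E)(a-v).$$

Expanding and telescoping gives

$$F=y_1^TGy_1+y_N^T(\beta\Pi-G)y_N+\sum_{l=1}^{N-1}\big(y_l^TEy_l+y_{l+1}^TEy_{l+1}-2y_l^TEy_{l+1}\big). \tag{6}$$

**Remark 2.** The form $F$ is affine in $W$, and $F\ge y_1^T\Pi y_1$ at $W=0$. Hence, if $(\mathrm C_\kappa)$ holds for $W$, it holds strictly for $\theta W$ whenever $0<\theta<1$.

## 4 Analysis

Assumptions 1 and 2 are in force throughout.

### 4.1 Recursive Feasibility and Stability

By Assumption 2, the shift of a plan is a plan. Algorithm 1 is therefore recursively feasible. For convex agents, $J_i$ is strictly convex and coercive, so the minimizer exists and is unique.

**Theorem 1.** The following bounds hold with constants independent of the sets $\mathcal C_i(k)$.

i) If the agents are convex and $(\mathrm C_1)$ holds, there is $\rho<1$ such that the $\delta$-perturbed algorithm satisfies $\|z(k)\|\le c\rho^k\|z(0)\|+c\delta$.

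ii) If $(\mathrm C_0)$ holds strictly, then for general agents Algorithm 1 satisfies $\sum_{k\ge0}\|x(k)\|^2\le c\|z(0)\|^2$.

*Proof.* Write $z=z(k-1)$ and $z^+=z(k)$. In case ii), set $\delta=0$. Let $e$ denote any quantity of the form $c\delta(\|z\|+\|z^+\|)$.

*Step 1: one agent.* Let $q_i$ be the homogeneous quadratic part of $J_i$. We claim that

$$J_i(z_i^+)-J_i(\hat z_i)+\kappa q_i(z_i^+-\hat z_i)\le e. \tag{7}$$

For $\kappa=0$ this is step 2 of the algorithm. For $\kappa=1$, the left side equals $\langle\nabla J_i(z_i^+),z_i^+-\hat z_i\rangle$. Choose $\tilde z_i\in\mathcal C_i(k)$ within $\delta$ of $\hat z_i$. Optimality gives $\langle\nabla J_i(z_i^+),z_i^+-\tilde z_i\rangle\le0$. The gradient is linear in $(z^+,z)$, so (7) follows.

Let $U_i(z_i)=\sum_l\|u_{i,l}\|_{R_i}^2+\|x_{i,N}\|_{P_i}^2$. By (2),

$$U_i(\hat z_i)\le U_i(z_i)-\beta\|x_{i,N}\|^2 .$$

The state terms of stage $l<N$ in (7) add up to $s_i(x_l^+,x_{l+1})$. For $l=0$ this is at most $e$ in absolute value, by (4) and $\|x_{i,0}^+-x_{i,1}\|\le\delta$. Hence

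$$\sum_{l=1}^{N-1}s_i(x_l^+,x_{l+1})+\beta\|x_{i,N}\|^2+U_i(z_i^+)-U_i(z_i)\le-\kappa\sum_l\|u_{i,l}^+-\hat u_{i,l}\|_{R_i}^2+e. \tag{8}$$

*Step 2: a storage function.* We apply the required-supply construction of Willems [13] to histories. Put $s=\sum_ip_is_i$ and $S_N(v)=\beta\sum_ip_i\|v_i\|^2$. For $l\in[1,N-1]$, define

$$S_l(a)=\inf\Big\{S_N(y_N)+\sum_{r=l}^{N-1}s(y_r,y_{r+1}):\ y_l=a\Big\}.$$

Setting $y_1=\dots=y_l$ completes a partial history at no cost, because $s(a,a)=0$. Thus $(\mathrm C_\kappa)$ gives $S_l\ge0$. By definition,

$$S_l(a)\le S_{l+1}(v)+s(a,v),\qquad S_l(a)\le s(a,0)\le c\|a\|^2 .$$

The function

$$V(z)=\sum_{l=1}^{N-1}S_l(x_l)+\sum_ip_iU_i(z_i)$$

therefore satisfies $0\le V(z)\le c\|z\|^2$. Sum the inequalities $S_l(x_l^+)\le S_{l+1}(x_{l+1})+s(x_l^+,x_{l+1})$ over $l$, and use (8) with the weights $p_i$. This yields

$$V(z^+)-V(z)\le-S_1(x_1)-\kappa\sum_{i,l}p_i\|u_{i,l}^+-\hat u_{i,l}\|_{R_i}^2+e. \tag{9}$$

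In case ii), $x_1=x(k)$ and $S_1(x_1)\ge\epsilon\|x_1\|^2$. Summing (9) over $k$ proves the claim.

*Step 3: strict decrease in case i).* Consider the positive definite form

$$Z(z)=\sum_i\Big[\sum_{l=0}^{N-1}(l+1)\big(\|x_{i,l}\|^2+\|u_{i,l}\|_{R_i}^2\big)+(N+1)\|x_{i,N}\|_{P_i}^2\Big].$$

Shifting lowers each stage weight by one. By (2) and $\beta\ge1$,

$$Z(\hat z)-Z(z)\le-\sum_i\Big[\sum_{l=0}^{N}\|x_{i,l}\|^2+\sum_{l=0}^{N-1}\|u_{i,l}\|_{R_i}^2\Big].$$

Young's inequality then gives $Z(z^+)\le Z(z)-\gamma\|z\|^2+c\|z^+-\hat z\|^2$ for some $\gamma>0$. Linearity of the dynamics gives

$$\|z^+-\hat z\|^2\le c\delta^2+c\sum_{i,l}\|u_{i,l}^+-\hat u_{i,l}\|^2 .$$

For small $\tau>0$, (9) shows that $\mathcal V=V+\tau Z$ satisfies

$$\mathcal V(z^+)\le\mathcal V(z)-\tau\gamma\|z\|^2+c\delta^2+e .$$

The function $\mathcal V$ is bounded above and below by positive multiples of $\|z\|^2$. Applying Young's inequality to $e$ gives $\mathcal V(z^+)\le\rho^2\mathcal V(z)+c\delta^2$ with $\rho<1$, which proves i). ∎

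### 4.2 Necessity

When the LMI is infeasible, we turn its dual solution into a plant. Reading a semidefinite variable as the Gram matrix of a worst case is an idea from performance estimation of optimization methods [14]. Here the worst case must also be produced by time-invariant agents. Two lemmas prepare the construction.

**Lemma 1.**

i) If $F\ge0$ at a horizon $N\ge3$, then $F\ge0$ at the horizon $N-1$ with the same $p$.

ii) If $N\ge3$ or $\beta<\infty$, every nonzero $p\ge0$ with $F\ge0$ has positive entries.

iii) If $(\mathrm C_\kappa)$ fails, there is a history whose free vectors form a basis of $\mathbb R^n$, $n\le MN$, and for which $F_i(y)<0$ for every $i$.

*Proof.* For i), repeat the first element of the shorter history.

For ii), suppose that $p$ has a zero entry. Strong connectivity gives $i,j$ with $p_i>0=p_j$ and $w_{ij}>0$. Then $F$ contains the term $-2p_iw_{ij}y_{i,1}y_{j,2}$ but no term in $y_{j,2}^2$. It is therefore indefinite.

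For iii), note that $(\mathrm C_\kappa)$ always holds when $N=2$ and $\beta=\infty$, so ii) applies. Identify $F_i$ with its symmetric matrix on scalar histories. Let $p$ range over the probability simplex, and let $X$ range over the positive semidefinite matrices of trace one. By ii) and the minimax theorem,

$$\min_X\max_i\operatorname{tr}(F_iX)=\max_p\min_X\sum_ip_i\operatorname{tr}(F_iX)<0 .$$

Add a small multiple of $I$ to a minimizing $X$. The result is the Gram matrix of a basis $(y_{i,l})$, and $F_i(y)=\operatorname{tr}(F_iX)<0$ for all $i$. ∎

Fix such a history. Let $\phi_{j,l}$ be the coordinate functionals of its basis, and put $\mathcal E=\operatorname{span}\{y_{j,N}\}_j$. For $0\le\alpha<1$ and $\lambda\ge1$, define

$$Ay_{j,l}=y_{j,l+1}\ \ (l<N),\qquad Ay_{j,N}=\alpha y_{j,N},\qquad b_i=y_{i,1}-y_{i,2}/\lambda .$$

The matrix $A$ is Schur. Also define

$$h(x)=\sum_j\sum_{l=1}^{N-1}(N-l)\phi_{j,l}(x)^2 ,$$

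which vanishes exactly on $\mathcal E$.

**Lemma 2.** Consider the agent $x^+=Ax+b_iu$.

i) The vectors $A^{N-1-l}b_i$, $l\in[1,N-1]$, are linearly independent modulo $\mathcal E$. Moreover, $x_N\in\mathcal E$ if and only if $u_1=\dots=u_{N-1}=0$.

ii) Let $\beta<\beta'<\infty$, and let $g_i$ be a linear functional vanishing on $\mathcal E$. For all large $\Lambda$, the terminal cost

$$\|x\|_{P_i}^2=\frac{\beta'}{1-\alpha^2}\|x\|^2+\phi_{i,N}(x)g_i(x)+\Lambda h(x) \tag{10}$$

satisfies Assumption 2 with $K_i=0$ and $\mathcal X_i^f=\mathbb R^n$.

*Proof.* We have $A^{N-1-l}b_i=y_{i,N-l}-y_{i,N-l+1}/\lambda$, which is a triangular family modulo $\mathcal E$. The range of $A^{N-1}$ lies in $\mathcal E$, so $x_0$ and $u_0$ do not affect $x_N$ modulo $\mathcal E$. This proves i).

For ii), use $h(Ax)-h(x)=-\sum_j\sum_{l<N}\phi_{j,l}(x)^2$ to write

$$\|Ax\|_{P_i}^2-\|x\|_{P_i}^2+\beta\|x\|^2=q(x)-\Lambda\sum_j\sum_{l<N}\phi_{j,l}(x)^2 .$$

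The form $q$ does not depend on $\Lambda$, and it equals $(\beta-\beta')\|x\|^2$ on $\mathcal E$. It is thus negative definite on the kernel of the subtracted form. By a Schur complement, the right side is negative definite for large $\Lambda$. Since $A$ is Schur, this also implies $P_i>0$. ∎

**Theorem 2.** Consider the synchronous scheme.

i) If $(\mathrm C_1)$ fails, then for every $\lambda\ge1$ close enough to $1$ there are unconstrained single-input linear agents, with a common Schur matrix $A$, that have a closed-loop solution $z(k)=\lambda^kz(0)$ with all $x_i(0)\ne0$.

ii) If $(\mathrm C_0)$ fails, there are unconstrained single-input smooth agents and initial plans for which every $\|x_i(k)\|$ stays bounded away from zero.

In both cases Assumption 2 holds and the state dimension is at most $MN+1$.

*Proof.* Take the history of Lemma 1 iii). When $\beta=\infty$, all terminal-cost terms below are omitted.

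*Case i).* Let $z_i$ start at $y_{i,1}/\lambda$ and use the input $\mathbf e=(1,0,\dots,0)$. Its subsequent states are $y_{i,1},\dots,y_{i,N}$. Its shift $\hat z_i$ starts at $y_{i,1}$ and has zero input. The plan $\lambda z_i$ also starts at $y_{i,1}$. We choose the data so that it is the minimizer.

At $\lambda y_{i,N}$, the last two terms of (10) have the differential $\lambda g_i$, which vanishes on $\mathcal E$. The derivative of $J_i$ at $\lambda z_i$ in the direction $\lambda z_i-\hat z_i$ is therefore

$$\lambda\frac{\partial J_i}{\partial u_0}=\sum_{l=1}^{N-1}s_i(\lambda y_l,y_{l+1})+\frac{2\beta'\lambda(\lambda-\alpha)}{1-\alpha^2}\|y_{i,N}\|^2+2R_i\lambda^2 . \tag{11}$$

At $\lambda=1$ the middle coefficient is $2\beta'/(1+\alpha)$, which tends to $\beta$ as $\alpha\uparrow1$ and $\beta'\downarrow\beta$. Since $F_i(y)<0$, we can fix $\alpha$ and $\beta'$ so that the first two terms of (11) have a negative sum for all $i$ and all $\lambda$ near $1$. Choose $R_i>0$ to make (11) vanish.

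If $\beta=\infty$, Lemma 2 i) shows that $u_0$ is the only free input. If $\beta<\infty$, the functional $g_i$ contributes $\lambda g_i(A^{N-1-l}b_i)$ to $\partial J_i/\partial u_l$ for $l\ge1$. By Lemma 2 i), these contributions can be prescribed freely. Choose $g_i$ so that all these derivatives vanish. This choice does not depend on $\Lambda$, which we then take as in Lemma 2 ii).

By strict convexity, $\lambda z_i$ is the unique minimizer. The problems are homogeneous, so $z(k)=\lambda^kz$ for all $k$.

*Case ii).* Take $\alpha=0$, $\lambda=1$ and $g_i=0$. Let $\psi$ be smooth, equal to $0$ for $u\le1/3$ and to $1$ for $u\ge2/3$. Give agent $i$ the state $(\zeta,\xi)\in\mathbb R^n\times\mathbb R$ and the dynamics

$$\zeta^+=A\zeta+b_i\psi(u),\qquad \xi^+=\Theta u(1-u).$$

The terminal cost is (10) in $\zeta$, plus $\beta\xi^2$. For large $\Lambda$ it satisfies Assumption 2 with $K_i=0$.

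Suppose that each stored plan has the $\zeta$-states $(y_{i,1},y_{i,1},y_{i,2},\dots,y_{i,N})$ and has $\xi_{i,l}=0$ for $l\ge2$. This holds initially for the input $\mathbf e$ from $(y_{i,1},0)$. Up to the constant stage-zero state cost, the next objective is

$$\Phi_i\big(\psi(u_0),\dots,\psi(u_{N-1})\big)+\sum_l\big[R_iu_l^2+c_l\Theta^2u_l^2(1-u_l)^2\big].$$

Here $c_l\ge1$, and $\Phi_i\ge0$ collects the $\zeta$-costs. For $\beta'$ close to $\beta$,

$$\Phi_i(\mathbf e)-\Phi_i(0)=\sum_{l=1}^{N-1}s_i(y_l,y_{l+1})+\beta'\|y_{i,N}\|^2<0 .$$

Neither value depends on $\Lambda$. By Lemma 2 i), every other pattern in $\{0,1\}^N$ has $h(\zeta_N)>0$. Such a pattern is infeasible if $\beta=\infty$, and it costs more than $\mathbf e$ for large $\Lambda$ otherwise.

Choose $R_i>0$ so small that all feasible binary patterns other than $\mathbf e$ have $\Phi_i>\Phi_i(\mathbf e)+R_i$. Then choose $\Theta$ with $(2\Theta/9)^2>\Phi_i(\mathbf e)+R_i$ for all $i$.

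A minimizer exists by coercivity, and the input $\mathbf e$ costs $\Phi_i(\mathbf e)+R_i$. No minimizer can have $1/3<u_l<2/3$, because then $u_l(1-u_l)\ge2/9$. Its pattern is thus binary, and hence equals $\mathbf e$. Given this pattern, $u_l=0$ is the unique best choice for $l\ge1$. The new plans again have the supposed form, so $\zeta_i(k)=y_{i,1}\ne0$ for all $k$. ∎

**Remark 3.** For finite $\beta$, the dual-mode switch of [1] does not remove these deadlocks. In case ii), and in case i) with $\lambda=1$, the terminal cost of $y_{i,N}$ is independent of $\Lambda$, while that of $y_{i,1}$ tends to infinity with $\Lambda$. One can thus choose nested $P_i$-ellipsoids so that every plan ends in the smaller one while the actual state stays outside the larger one.

**Corollary 1.** For given $(W,N,\beta)$, the following are equivalent:

- $(\mathrm C_1)$ holds.
- Algorithm 1 is exponentially stable for all convex agents and all triggering schedules.
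- The synchronous scheme has bounded solutions for all unconstrained linear agents.

This follows from Theorems 1 i) and 2 i). In particular, self-triggering does not shrink the set of weights that are safe for all convex agents.

**Corollary 2.** If $N\ge3$ and some $w_{ii}=0$, then some smooth agents deadlock, however small $W$ is.

*Proof.* Take $y_2=v$ and all other $y_l=0$. For $\kappa=0$, (6) gives $F=2v^T\Pi Wv$. This form has a zero diagonal entry in a nonzero row, so it is indefinite for every $p>0$. Theorem 2 ii) applies. ∎

For nonlinear agents with the cost of [1] and $N\ge3$, no choice of scalar coupling weights can therefore replace the stability constraint for all plants.

### 4.3 Admissible Horizons

By Lemma 1 i), the horizons at which $(\mathrm C_\kappa)$ holds form an initial segment of $\{2,3,\dots\}$. We first determine when this segment is infinite.

**Theorem 3.** Condition $(\mathrm C_\kappa)$ holds at every horizon if and only if

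- (a) there is $p>0$ with $p_iw_{ij}=p_jw_{ji}$ for all $i,j$ (detailed balance);
- (b) $\beta\ge1+\overline\lambda(L)$;
- (c) when $\kappa=0$, the matrix $W$ has no negative eigenvalue.

In that case it holds strictly.

*Proof.* Under (a), the matrices $G$ and $E$ are symmetric, $G\ge\Pi$, and (6) becomes

$$F=y_1^TGy_1+y_N^T(\beta\Pi-G)y_N+\sum_{l=1}^{N-1}(y_l-y_{l+1})^TE(y_l-y_{l+1}). \tag{12}$$

Condition (b) is equivalent to $\beta\Pi\ge G$. For $\kappa=1$, we have $E\ge0$ by diagonal dominance. For $\kappa=0$, $E\ge0$ is equivalent to (c). Hence (a)–(c) give $F\ge y_1^T\Pi y_1$.

Conversely, suppose the condition holds at every horizon. The feasible $p$ in the probability simplex form nonempty compact sets, which are nested by Lemma 1 i). Some $p$ thus works for all $N$, and it is positive by Lemma 1 ii).

Put $\Omega=E-E^T=\Pi W-W^T\Pi$. Each summand in (6) equals

$$(y_l-y_{l+1})^TE(y_l-y_{l+1})-y_l^T\Omega y_{l+1}.$$

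For $a,b\in\mathbb R^M$, let the history traverse the triangle $0\to a\to b\to0$ with $m$ equal steps on each side. Then $F=-a^T\Omega b+O(1/m)$. Since $a,b,m$ are arbitrary, $\Omega=0$, which is (a).

In (12), a history with only $y_2$ nonzero gives $E\ge0$, hence (c). For finite $\beta$, take equal steps from $y_1=0$ to $y_N=v$ and let $N\to\infty$. This gives $v^T(\beta\Pi-G)v\ge0$, hence (b). ∎

**Remark 4.** Detailed balance makes the stage costs a weighted potential game in the sense of [15], so its sufficiency is natural. The proof explains its necessity. Without it, successive forecasts can circle a loop and gain an amount proportional to the enclosed area. The loss caused by revising them decreases like $1/N$.

To compute finite thresholds, take $\mu,\eta\in\mathbb C$ with $\operatorname{Re}\mu>0$ and $\mu+\eta$ real and positive. On $y\in\mathbb C^N$, with $y_N=0$ if $\beta=\infty$, define

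$$F_{\mu,\eta}=\operatorname{Re}\Big[\mu|y_1|^2+(\beta-\mu)|y_N|^2+\eta\sum_{l=1}^{N-1}\big(|y_l|^2+|y_{l+1}|^2-2\bar y_ly_{l+1}\big)\Big].$$

**Lemma 3.** If $\mu$ is not real, then $F_{\mu,\eta}\ge0$ if and only if

$$|\arg\mu|+(N-1)|\arg\eta|\le|\arg(\mu-\beta)|, \tag{13}$$

where the right side is $\pi$ for $\beta=\infty$. If $\mu$ is real, then $F_{\mu,\eta}\ge0$ if and only if

$$(N-1)\mu(\mu-\beta)\le\beta\eta\ \ \text{(when }\beta<\infty),\qquad \eta\ge0\ \ \text{(when }N\ge3). \tag{14}$$

*Proof.* In the nonreal case, put $\sigma=|\operatorname{Im}\mu|=|\operatorname{Im}\eta|$, $\varphi=|\arg\mu|$ and $\theta=|\arg\eta|$. Then

$$\operatorname{Re}\mu=\sigma\cot\varphi,\qquad \operatorname{Re}\eta=\sigma\cot\theta,\qquad |\eta|^2=\sigma^2(1+\cot^2\theta).$$

The coefficient of $|y_1|^2$ is $\sigma(\cot\varphi+\cot\theta)$, which has the sign of $\sin(\varphi+\theta)$. If it is positive, minimizing the first term and the first summand over $y_1$ leaves

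$$\sigma\Big(\cot\theta-\frac{1+\cot^2\theta}{\cot\varphi+\cot\theta}\Big)|y_2|^2=\sigma\cot(\varphi+\theta)|y_2|^2 .$$

Each elimination thus increases $\varphi$ by $\theta$, and the $l$-th pivot has the sign of $\sin(\varphi+l\theta)$. A nonnegative form has no negative pivot, and no zero pivot coupled to a remaining free variable.

For $\beta=\infty$, this gives exactly $\varphi+(N-1)\theta\le\pi$. For finite $\beta$, the requirements are $\varphi+(N-1)\theta<\pi$ and

$$\sigma\cot\big(\varphi+(N-1)\theta\big)\ge\operatorname{Re}\mu-\beta=\sigma\cot|\arg(\mu-\beta)| .$$

Together these are (13).

In the real case,

$$F_{\mu,\eta}=\mu|y_1|^2+(\beta-\mu)|y_N|^2+\eta\sum_l|y_l-y_{l+1}|^2 .$$

For $N\ge3$, a history with only $y_2$ nonzero forces $\eta\ge0$. Given this, or if $N=2$, the minimum over $y_1,\dots,y_{N-1}$ is

$$\Big(\beta-\mu+\frac{\mu\eta}{\eta+(N-1)\mu}\Big)|y_N|^2 ,$$

which gives (14). ∎

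**Theorem 4.**

i) Let $W$ be circulant with row sum $d$. Then $(\mathrm C_\kappa)$ holds if and only if, for every eigenvalue $\nu$ of $W$, the pair

$$\mu=1+d-\nu,\qquad \eta=\kappa(1+d)+\nu$$

satisfies (13) when $\nu$ is nonreal and (14) when $\nu$ is real.

ii) Let $\beta=\infty$, and let $t$ be the spectral radius of $(I+D)^{-1}W$. On every graph, $(\mathrm C_1)$ holds if $N\le3$ or $N\arcsin t\le\pi$. On the directed four-ring with equal weights and $w_{ii}=0$, it holds if and only if $N\arctan t\le\pi$.

*Proof.* For i), cyclic shifts of a feasible $p$ are feasible, so averaging allows $\Pi=I$. The real form (6) is nonnegative exactly when its Hermitian extension is. The Fourier basis splits this extension into the forms $F_{\mu,\eta}$, and Lemma 3 applies.

For ii), put $T=(I+D)^{-1}W$. Its row sums give $t\le\max_id_i/(1+d_i)<1$. Let $a,b>0$ be its left and right Perron vectors. Set

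$$H=\operatorname{diag}(a_i/b_i),\qquad \Pi=H(I+D)^{-1},\qquad T'=H^{1/2}TH^{-1/2}.$$

Both $T'$ and its transpose have the positive eigenvector $(\sqrt{a_ib_i})_i$ with eigenvalue $t$. Hence $\|T'\|=t$. In the variables $H^{1/2}y_l$, the form (6) has $G=I-T'$ and $E=I+T'$.

This form is affine in $T'$. By the singular value decomposition, $T'/t$ is a convex combination of orthogonal matrices. Diagonalizing each of them unitarily reduces the claim to $F_{1-\nu,1+\nu}\ge0$ for $|\nu|=t$.

For real $\nu$, (14) holds. For nonreal $\nu$, both $|\arg(1\pm\nu)|$ are at most $\arcsin t$. Their sum is below $\pi/2$, because $\operatorname{Re}\frac{1+\nu}{1-\nu}>0$. Either hypothesis therefore gives (13).

The four-ring with weight $w$ has eigenvalues $\pm w,\pm\mathrm iw$, and $t=w/(1+w)$. Part i) gives the last statement. ∎

**Remark 5.** With a terminal equality, convex agents thus need no stability constraint if each of them keeps its altruistic share $d_i/(1+d_i)$ at most $\sin(\pi/N)$. For $N\ge5$, this bound cannot be raised above $\tan(\pi/N)$.

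## 5 Illustrative Example

We take the network of [1]: a directed four-ring with $Q_i=0.8I$ and $Q_{ij}=I$, so that $w=5/4$. The statements below concern these weights without the stability constraint. They do not concern the particular vehicles simulated in [1].

(i) *Critical horizons for convex agents.* By Theorem 4, $(\mathrm C_1)$ reduces to

$$(N-1)\tfrac72\big(\tfrac72-\beta\big)\le\beta,\qquad N\arctan\tfrac59\le\big|\arg\big(\tfrac94-\beta+\tfrac54\mathrm i\big)\big| .$$

| Terminal margin $\beta$ | $1$ | $3$ | $7/2$ | $5$ | $\infty$ |
|---|---|---|---|---|---|
| Largest admissible $N\ge2$ | none | $2$ | $4$ | $5$ | $6$ |

With a terminal equality, horizon $6$ stabilizes all convex agents under all schedules. Horizon $7$ makes some open-loop stable agents diverge.

(ii) *An explicit instability at $\beta=1$.* Let each agent have position $\xi$ and velocity $v$, with

$$\xi^+=\xi+u/25,\qquad v^+=u,\qquad R_i=1/25 .$$

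The Riccati solution is $P_i=\operatorname{diag}(26,1)$ with $K_i=(-25/26,\,0)$, so (2) holds with equality for $\beta=1$. Take $N=2$ and plans that alternate in sign around the ring and have $u_{i,1}=K_ix_{i,1}$. The synchronous scheme preserves both properties. An agent at position $\xi$ chooses its first input to minimize

$$\tfrac{26}{25}u^2+26\big(\xi+\tfrac u{25}\big)^2+\tfrac54\Big[\big(\tfrac{51}{26}\xi+\tfrac u{25}\big)^2+\big(u-\tfrac{25}{26}\xi\big)^2\Big].$$

The minimizer is $u=\frac{2075}{75842}\xi$, so every position grows by the factor $1+\frac{83}{75842}$ per step. Each agent keeps announcing a move toward the origin. Its follower, on the opposite side, is drawn toward that velocity and moves outward.

(iii) *Two repairs.* Splitting the weight into $5/8$ in each direction gives detailed balance and $\overline\lambda(L)=5/2$. By Theorem 3, $\beta\ge7/2$ then admits every horizon for convex agents. Adding $w_{ii}=5/4$ extends this to all undisturbed nonlinear agents.

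If the ring stays directed, take $\beta=\infty$ and $w_{ii}=w_0$. For $N\ge3$, condition $(\mathrm C_0)$ becomes

$$w_0\ge\tfrac54\max\Big\{1,\ \cot\frac{\pi-\arctan(5/9)}{N-1}\Big\}.$$

The necessary self-weight grows linearly with $N$. Horizon-independent rules like those for unsquared norms in [8, 9] therefore cannot hold for all plants with the quadratic cost (3).

## 6 Conclusions

For scalar coupling weights on a strongly connected graph, one LMI decides whether the stability constraint of self-triggered DMPC can be removed for all convex agents. A second LMI treats undisturbed nonlinear agents. All horizons are admissible only under detailed balance with a sufficient terminal margin.

These are worst-case results, and a particular plant may remain stable beyond the critical horizon. We have not settled the case where $(\mathrm C_0)$ holds but not strictly. Non-proportional matrix weights and agent-dependent cost windows at finite $\beta$ also remain open.
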